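\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\definecolor{hcol}{rgb}{0.0,0.6,0.45}
\definecolor{vcol}{rgb}{0.25,0.25,0.8}

\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\mathcal{T}}
\newcommand{\ISI}{\textsc{Induced Subgraph Isomorphism}}
\newcommand{\probdef}[3]{%
  \begin{center}\fbox{\begin{minipage}{0.93\linewidth}
  \textsc{#1}\\[0.4em]
  \textbf{Input:} #2\\[0.2em]
  \textbf{Question:} #3
  \end{minipage}}\end{center}}

\title{Cliques and Position Graphs:\\ A Short Proof of NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Assaf, Davot, Lardeux and Saubion that induced subgraph isomorphism is NP-complete on consistent position graphs. From an undirected graph, we build a position graph whose tokens are the oriented edges. Edges leaving the same vertex share a row, and the two orientations of an edge share a column. A clique then becomes an occurrence of the position graph built from a complete graph. The reduction needs no gadgets, and its consistency is checked directly from the definition. It also shows that the problem stays NP-complete when every column has exactly two tokens, and that it is W[1]-hard when parameterized by the size of the pattern.
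\end{abstract}

\section{Introduction}

The layout of a document can be described without coordinates, by recording which items share a row or a column and in which order they appear. \citet{ADLS26} formalize such descriptions as \emph{position spaces} and represent them by labeled directed graphs, called \emph{position graphs}. Searching for a given arrangement of items then amounts to searching for an induced subgraph.

Their main hardness result \citep[Theorem~2]{ADLS26} states that this search is NP-complete, even when the pattern and the target are both consistent position graphs. Their proof, which is the only one we know of, encodes \textsc{3-SAT} by variable and clause gadgets attached to a common frame.

We show that rows and columns can encode a graph directly: rows stand for vertices and columns stand for edges. An occurrence of a pattern sends rows into rows and columns into columns. Hence, a pattern made of $k$ rows, any two of which are linked by a column, detects a clique of size~$k$. The only external fact needed for NP-completeness is the hardness of \textsc{Clique}.

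\paragraph{Contributions.}
This paper provides:
\begin{itemize}
\item a short, self-contained reduction proving that induced subgraph isomorphism is NP-complete on consistent position graphs, even if all columns have exactly two tokens,
\item as by-products, NP-completeness of the non-induced variant and W[1]-hardness of both variants in the size of the pattern, on the same class.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:space} recalls the definitions. Section~\ref{sec:iso} contains the whole proof. Section~\ref{sec:related} compares it with the original proof and credits the ideas it borrows from graph theory.

\section{Position Spaces and Their Graphs}
\label{sec:space}

The notions of this section are due to \citet{ADLS26}. All sets are finite, and $[k]$ denotes $\{1,\dots,k\}$.

\begin{definition}[Position Space]
An \emph{alignment relation} on a set $\T$ of tokens is a strict partial order in which any two distinct tokens having a common predecessor or a common successor are comparable. A \emph{position space} $(\T,<_h,<_v)$ consists of two alignment relations on $\T$. Its \emph{rows} are the maximal chains of $<_h$, and its \emph{columns} are the maximal chains of $<_v$.
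\end{definition}

In particular, a disjoint union of total orders is an alignment relation. Assaf et al.\ also assume that each token is comparable with some other token in one of the two relations. This will hold in all our instances.

\begin{definition}[Consistency]
\label{def:consistent}
A \emph{$v$-chain} is a sequence of tokens in which each step, from a token $t$ to the next token $t'$, is either horizontal in any direction ($t<_h t'$ or $t'<_h t$) or vertical and forward ($t<_v t'$), and at least one step is vertical. Exchanging the roles of the two relations defines an \emph{$h$-chain}. A position space is \emph{consistent} if the ends of a $v$-chain are never comparable in $<_h$, and the ends of an $h$-chain are never comparable in $<_v$.
\end{definition}

\begin{definition}[Position Graph]
The \emph{position graph} of $(\T,<_h,<_v)$ has vertex set $\T$, an arc $(t,t')$ labeled $h$ whenever $t<_h t'$, and an arc $(t,t')$ labeled $v$ whenever $t<_v t'$. It is \emph{consistent} if the position space is.
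\end{definition}

These conditions can be tested in polynomial time. The alignment axioms involve at most three tokens at a time, and the existence of a $v$-chain or an $h$-chain with given ends is a reachability question.

\section{Subgraph Isomorphism}
\label{sec:iso}

Let $G$ (the target) and $H$ (the pattern) be position graphs. An \emph{occurrence} of $H$ in $G$ is a label-preserving isomorphism from $H$ onto an induced subgraph of $G$. In other words, it is an injective map $g\colon V(H)\to V(G)$ such that, for all $t,t'\in V(H)$,
\[
t<_h t' \iff g(t)<_h g(t')
\qquad\text{and}\qquad
t<_v t' \iff g(t)<_v g(t').
\]

\probdef{Induced Subgraph Isomorphism}{two position graphs $G$ and $H$.}{is there an occurrence of $H$ in $G$?}

We reduce from \textsc{Clique}: given a simple undirected graph $X$ and an integer $k$, decide whether $X$ has $k$ pairwise adjacent vertices. This problem is NP-complete \citep{Karp72}. A single construction provides both the target and the pattern.

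\begin{construction}[see Figure~\ref{fig:construction}]
\label{const:P}
Let $X$ be a simple undirected graph whose vertices are integers. The tokens of $P(X)$ are the ordered pairs $(a,b)$ such that $\{a,b\}$ is an edge of $X$. The only relations between tokens are
\[
(a,b)<_h(a,c)\quad\text{if } b<c,
\qquad\qquad
(a,b)<_v(b,a)\quad\text{if } a<b.
\]
\end{construction}

The target will be $P(X)$ and the pattern will be $P(K_k)$, where $K_k$ is the complete graph on $[k]$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.45cm,y=-1.15cm,
  tok/.style={draw,rounded corners,inner sep=2.5pt,font=\small}]
  \foreach \a/\b/\c in {1/2/1,2/1/1,1/3/2,3/1/2,2/3/3,3/2/3}
    \node[tok,fill=black!15] (p\a\b) at (\c,\a) {$(\a,\b)$};
  \foreach \s/\e in {12/13,21/23,31/32}
    \draw[thick,->,hcol] (p\s)--(p\e);
  \foreach \s/\e in {12/21,13/31,23/32}
    \draw[thick,->,vcol] (p\s)--(p\e);

  \foreach \a/\b/\c in {1/2/5,2/1/5,1/4/6,4/1/6,2/4/8,4/2/8}
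    \node[tok,fill=black!15] (t\a\b) at (\c,\a) {$(\a,\b)$};
  \foreach \a/\b/\c in {2/3/7,3/2/7}
    \node[tok] (t\a\b) at (\c,\a) {$(\a,\b)$};
  \foreach \s/\e in {12/14,21/23,23/24,41/42}
    \draw[thick,->,hcol] (t\s)--(t\e);
  \draw[thick,->,hcol] (t21) to[bend left=22] (t24);
  \foreach \s/\e in {12/21,14/41,23/32,24/42}
    \draw[thick,->,vcol] (t\s)--(t\e);
\end{tikzpicture}
\caption{Left: the pattern $P(K_3)$. Right: the target $P(X)$, where $X$ has edges $\{1,2\}$, $\{1,4\}$, $\{2,3\}$ and $\{2,4\}$. Arcs labeled $h$ are green and arcs labeled $v$ are blue. The shaded occurrence comes from the triangle $\{1,2,4\}$.}
\label{fig:construction}
\end{figure}

\begin{property}
\label{prop:consistent}
$P(X)$ is a consistent position graph, and each of its columns has exactly two tokens.
\end{property}

\begin{proof}
Both relations are disjoint unions of total orders, hence alignment relations. A row consists of the tokens with a given first entry, and a column consists of the two orientations of an edge.

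Along a $v$-chain, the first entry is unchanged by horizontal steps and increases at each vertical step. The two ends thus have different first entries, so they are not comparable in $<_h$. Along an $h$-chain, the sum of the two entries is unchanged by vertical steps and increases at each horizontal step. The two ends thus have different sums, so they are not comparable in $<_v$.
\end{proof}

\begin{lemma}
\label{lem:clique}
For $k\ge 2$, the graph $X$ has a clique of size $k$ if and only if there is an occurrence of $P(K_k)$ in $P(X)$.
\end{lemma}

\begin{proof}
Let $a_1<\dots<a_k$ form a clique. Then $g(i,j)=(a_i,a_j)$ maps the tokens of $P(K_k)$ injectively to tokens of $P(X)$. Whether two tokens are related by $<_h$ or by $<_v$ depends only on how their entries compare, and $i\mapsto a_i$ is strictly increasing. Hence, $g$ is an occurrence.

Conversely, let $g$ be an occurrence. For each $i\in[k]$, the tokens $(i,j)$ with $j\ne i$ are pairwise comparable in $<_h$, so their images have a common first entry $a_i$. For $i<j$, we have $(i,j)<_v(j,i)$, so $g(i,j)$ and $g(j,i)$ are the two orientations of an edge of $X$. Their first entries $a_i$ and $a_j$ are the two ends of this edge. Hence, $a_1,\dots,a_k$ are distinct and pairwise adjacent.
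\end{proof}

\begin{theorem}
\label{thm:npc}
\ISI{} is NP-complete on position graphs. It remains so when $G$ and $H$ are both consistent and all their columns have exactly two tokens.
\end{theorem}

\begin{proof}
An occurrence can be verified by inspecting all pairs of tokens of $H$, so the problem is in NP. Let $(X,k)$ be an instance of \textsc{Clique} with vertex set $[n]$. We may assume that $2\le k\le n$ and that $X$ has an edge, as the other instances are trivial. The graphs $G=P(X)$ and $H=P(K_k)$ have fewer than $n^2$ tokens each and are built in polynomial time. They belong to the stated class by Property~\ref{prop:consistent}, and the two instances are equivalent by Lemma~\ref{lem:clique}.
\end{proof}

The same reduction gives a little more. In the \emph{non-induced variant}, the injective map $g$ is only required to send each arc to an arc with the same label.

\begin{corollary}
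On consistent position graphs whose columns all have exactly two tokens, the non-induced variant is NP-complete, and both variants are W[1]-hard when parameterized by $|V(H)|$.
\end{corollary}

\begin{proof}
The converse direction of Lemma~\ref{lem:clique} only uses that $g$ preserves labeled arcs. The lemma and the theorem therefore hold for the non-induced variant too. Moreover, $|V(H)|=k(k-1)$ depends only on $k$, and \textsc{Clique} is W[1]-hard when parameterized by $k$ \citep{DF95}.
\end{proof}

\section{Existing Approaches: Relationships and Differences}
\label{sec:related}

\subsection{The Reduction from 3-SAT}

\citet[Section~4]{ADLS26} use two constructions, with eleven families of vertices in the target and nine in the pattern. To establish consistency, they show that the graphs of rows and of columns are acyclic, and then apply their characterization of consistent graphs (their Lemma~1, which rests on their Property~2). Their Lemma~2 fixes the image of the frame, after which truth assignments are translated into occurrences and back.

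Construction~\ref{const:P} has one family of tokens and one rule per relation. Two monotone quantities, $a$ and $a+b$, replace the characterization of consistency. There is no frame to fix, because an occurrence may use any rows of the target.

The saving is not due to a hidden cost in the hardness of \textsc{Clique}. Given a \textsc{3-SAT} formula with $m$ clauses, the reduction of \citet{Karp72} takes one vertex for each literal of each clause, and joins two vertices when they lie in different clauses and are not complementary. A clique of size $m$ is a choice of one literal per clause with no complementary pair, and such a choice exists exactly when the formula is satisfiable. With these two sentences added, our proof starts from the same problem as the original one.

\subsection{Line Graphs and Ordered Graphs}

Once labels and directions are forgotten, $P(X)$ is a known object. It is the line graph of the subdivision of $X$, also called the \emph{inflation} of $X$ \citep{DH96,KSC04}. Subdivisions and line graphs are standard tools for passing between subgraphs and induced subgraphs; see for instance \citet[Section~1]{HMvL}. On undirected line graphs, induced subgraph isomorphism is known to be NP-complete \citep{FKP13} and W[1]-hard in the size of the pattern \citep{GPvL15}. Our reduction borrows this way of encoding a graph. Those results do not themselves give Theorem~\ref{thm:npc}, since one must still label and orient the edges consistently without destroying the occurrences.

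The occurrences survive here because a clique looks the same under every ordering of its vertices. This observation is also standard: \citet{IKO25} note it to explain why order-preserving subgraph isomorphism contains \textsc{Clique}. What we add is that a single ordering of the vertices of $X$ turns its inflation into a consistent position graph, in which the labels make the clique immediate to recover.

\section{Conclusion}

We have reproved the NP-completeness of pattern discovery in consistent position graphs by reading rows as vertices and columns as edges. The proof also bears on the search for tractable fragments proposed by \citet{ADLS26}. Limiting columns to two tokens does not yield a polynomial-time algorithm unless $\mathrm{P}=\mathrm{NP}$, nor a fixed-parameter algorithm in the size of the pattern unless $\mathrm{FPT}=\mathrm{W[1]}$. Our instances have rows of unbounded length, so the reduction does not address the case where rows and columns are both short.

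\end{document}
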